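# Competitive Reinforcement of Ranked Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entries are ranked by score. Several principals each own some of them, and each spends a budget on raising scores in order to improve its average rank. Ban and Tennenholtz named this game as their motivation, and treated the case of a single principal.

We first solve the game when budgets bind in expectation, for any number of principals and arbitrary initial scores, budgets and passive entries. An equilibrium of an explicit piecewise-uniform shape exists, and an $\epsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$. With two principals and no passive entries, the equilibrium is unique.

We then show that the same equilibrium can be played exactly with indivisible entries and hard budgets, provided that every budget exceeds the cost of passing the passive entries by $6Tn^{2/3}$. Here $n$ is the number of entries and $T$ is an explicit bound on equilibrium scores. The exponent $2/3$ is optimal for this conclusion, and without such a condition the hard-budget game may have no equilibrium.

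## 1 Introduction

Suppose you run five hotels in a town whose booking site lists hotels by their number of recommendations. Two of yours are new and have none, and the other three have 16 each. You can afford a campaign that brings in 15 more. The town's other four hotels have 4 recommendations each, so the obvious plan is to lift your new hotels just past them. But they belong to a rival chain, which can afford 27 more recommendations and is planning its own campaign. How should the two of you spend?

Ban and Tennenholtz (2022) studied this question when the other entries stand still. They explain that their original aim was to find equilibrium strategies for two principals with separate budgets, and that they turned to the one-principal problem on finding it nontrivial in its own right. We solve the competitive problem, for any number of principals.

The difficulty is that every entry is compared with every rival entry. A principal decides how hard to fight, and also at which score levels. Its initial scores limit that choice in one direction only, since scores can be raised but not lowered.

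Our first three results concern the *distribution game*, in which budgets bind in expectation. The fourth concerns the *integral game*, in which every realized allocation must be within budget.

1. **Structure (Theorem 1).** Every instance has an equilibrium made of one *staircase* above each initial score. A staircase consists of at most one atom and a few intervals of constant density. The densities are explicit functions of one price per principal.
2. **Uniqueness (Theorem 2).** Suppose there are no passive entries. With two principals the equilibrium is unique. With more, it is unique for almost all budgets, unless one principal outranks all the others with certainty.
3. **Computation (Theorem 3).** An $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$. The number of principals is part of the input.
4. **Hard budgets (Theorem 4).** Under the budget condition in the abstract, the staircase equilibrium is realized by an exact mixed equilibrium of the integral game. Without passive entries, this covers all sufficiently large markets with bounded initial scores, fixed market shares and fixed positive per-entry budgets, however small.

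In the hotel example, with budgets binding in expectation, the answer is that both chains randomize over the ranges 4–10 and 16–22 (Section 3.2).

### 1.1 Related Literature

With two principals, no passive entries and equal initial scores, the distribution game is the General Lotto game, solved by Sahuguet and Persico (2006) and Hart (2008). Roberson (2006) treats its hard-budget counterpart, the Colonel Blotto game. Artiglio et al. (2022) define the many-player Lotto game with pairwise comparisons, without initial scores, and solve its infinite-population limit. Liu et al. (2024) study a many-player version in which only the highest bid wins.

Initial scores are head starts. Siegel (2014) studies contests with one known head start per player. Seel (2014) solves a two-bidder all-pay auction in which one bidder's head start is random. Vu and Loiseau (2021) allow a known head start on each of several separate battlefields, and for hard budgets obtain approximate equilibria in general and exact ones in special cases. In our game every player has a whole distribution of head starts, and no battlefields are given in advance.

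The top-down construction of a single staircase is that of Bulow and Levin (2006), adapted to unequal masses; see also González-Díaz and Siegel (2013). What we add is the reduction of the whole game to such contests, linked through a finite-dimensional problem. We use the pairwise constant-sum structure familiar from polymatrix games (Cai et al. 2016), and the accuracy certificates of Nemirovski et al. (2010).

Passing from expected to hard budgets by a constant-sum coupling is an established approach to Blotto games (Roberson 2006; Perchet et al. 2022; Bichler and Ghosh 2026). The standard coupling theorems, surveyed by Wang (2015), assume that densities have a special shape or are bounded below. Mao et al. (2019) prescribe a non-constant sum for uniform variables. Our distributions have atoms, many gaps and entry-specific lower bounds, so we prove the coupling lemma we need, using the duality method described in Wang's survey.

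Section 2 defines the games. Section 3 gives the method and an example, Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 The Problem

There are $k\ge2$ principals. Principal $i$ owns $n_i\ge1$ entries and has a total budget $B_i>0$. The remaining entries, if any, are passive and form the *complement*. There are $n$ entries in all, each with a *base score* in $[0,L]$, where $L>0$.

Let $F_i(x)$ and $C(x)$ count the entries of $i$ and of the complement whose base score is at most $x$. Let $z_1<\dots<z_m$ be the distinct base scores, and put $z_{m+1}=\infty$. *Cell* $l$ is $[z_l,z_{l+1})$. We write
$$B_{\min}=\min_iB_i,\qquad n_{\min}=\min_i n_i,\qquad T=2L+\frac{4\sum_iB_i}{n_{\min}} .$$

We identify a measure with its right-continuous cumulative function. A *reinforcement* of $i$ is a measure $G_i$ of mass $n_i$ and finite mean with $G_i\le F_i$, that is, one that stochastically dominates the base scores. Its cost is
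$$s_i(G_i)=\int_0^\infty (F_i-G_i)\,dx=\int x\,dG_i-\int x\,dF_i .$$
It is *feasible* if $s_i(G_i)\le B_i$.

As in Ban and Tennenholtz, a principal wins ties with the complement. Ties between principals are split evenly.

**Definition 1 (Utility).** For a profile $G$, put $G_{-i}=\sum_{j\ne i}G_j$. The utility of a reinforcement $H$ of $i$ is
$$u_i(H,G_{-i})=\int\Big[C(x)+\tfrac12G_{-i}(x-)+\tfrac12G_{-i}(x)\Big]dH(x).$$
We abbreviate $u_i(G)=u_i(G_i,G_{-i})$.

This counts the comparisons that $i$ wins against entries it does not own. The average rank of its entries is a constant minus $u_i/n_i$. We consider two versions of the game.

- **Distribution game.** Each principal chooses a feasible reinforcement.
- **Integral game.** Each principal adds nonnegative real amounts, totalling at most $B_i$, to its $n_i$ scores. It may randomize among such allocations.

The *mean distribution* of a random vector is the sum of the laws of its coordinates. Expected utilities in the integral game depend only on the mean distributions of the final scores, and these are feasible reinforcements. A reinforcement that arises in this way is *realizable*.

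**Problem 1 (Competitive Reinforcement).** Find the Nash equilibria of these games.

An *$\epsilon$-equilibrium* is a feasible profile from which no principal can gain more than $\epsilon$ in utility by deviating.

Every comparison between two rivals awards one point in total. Hence, for all profiles $G,H$,
$$\sum_iu_i(G)=\sum_{i<j}n_in_j+\sum_i\int C\,dG_i, \tag{1}$$
$$\sum_i\big[u_i(H_i,G_{-i})+u_i(G_i,H_{-i})\big]=\sum_i\big[u_i(G)+u_i(H)\big]. \tag{2}$$

## 3 Method

### 3.1 Synopsis

We replace each budget by a price per unit of score. Each principal then decides how much of its mass to send to each base score. The masses sent to a base score compete above it as though nothing else existed, and this local contest has an explicit solution, a staircase. The *Basic Algorithm* computes these staircases, together with the marginal value of sending mass to each.

For arbitrary masses, the staircases may run into one another. They do not when every principal is content with its choice of masses, and then they form an equilibrium. The *Iterative Algorithm* searches for such masses and prices, using the Basic Algorithm to cut the search space.

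### 3.2 A Numerical Example

In the hotel example, principal 1 has base scores $0,0,16,16,16$ and budget 15. Principal 2 has base scores $4,4,4,4$ and budget 27. The equilibrium masses in the distribution game are as follows, spread uniformly on the two intervals.

| Score | $0$ | $4$ | $(4,10)$ | $16$ | $(16,22)$ |
|---|---|---|---|---|---|
| Principal 1 | 1/2 | 0 | 3/2 | 3/2 | 3/2 |
| Principal 2 | 0 | 1 | 3/2 | 0 | 3/2 |

Both budgets are spent. To check optimality, charge each principal $1/4$ per unit of score. The function $G_2(x)-x/4$ is maximal at $0$ and on $[4,10]$, and its maximum over $[16,\infty)$ is attained on $[16,22]$. The maximum of $G_1(x)-x/4$ over $[4,\infty)$ is attained on both intervals. So every entry is at a best score among those it can reach. Principal 1 wins $11.25$ of the 20 comparisons in expectation.

### 3.3 Preliminaries

**Definition 2 (Prices).** Given a profile $G$ and $\lambda\in\mathbb R_{\ge0}^k$, the *net utility* of a reinforcement $H$ of $i$ is $u_i(H,G_{-i})-\lambda_is_i(H)$. We say that $\lambda$ *supports* $G$ if each $G_i$ maximizes net utility among all reinforcements. If also $G$ is feasible and $\lambda_i(B_i-s_i(G_i))=0$ for all $i$, we call $\lambda$ *equilibrium prices* for $G$.

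A profile with equilibrium prices is clearly an equilibrium. Conversely, every equilibrium has such prices: the supremum of $i$'s utility is concave and nondecreasing in its budget, and any supergradient at $B_i>0$ serves as $\lambda_i$. At equilibrium prices, every feasible best response also maximizes net utility, and it costs exactly $B_i$ if $\lambda_i>0$.

Put
$$W_i(x)=C(x)+G_{-i}(x)-\lambda_ix .$$
Up to a constant, mass placed at $x$ earns net utility at most $W_i(x)$ per unit, and strictly less if a rival has an atom at $x$. Mass placed just above $x$ earns arbitrarily close to $W_i(x)$. Since $F_i$ is constant on cells, mass in cell $l$ may be moved anywhere in $[z_l,\infty)$. If $H(z_l-)<F_i(z_l-)$, a little of it may also be moved into cell $l-1$. Every maximizer $H$ of net utility therefore has two properties.

- **(O1)** For $H$-almost every $x$ in cell $l$, no rival has an atom at $x$, and $x$ maximizes $W_i$ on $[z_l,\infty)$.
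- **(O2)** If $H$ has an atom at $z_l$, and $W_i(y)>W_i(z_l)$ for some $y$ in cell $l-1$, then $H(z_l-)=F_i(z_l-)$.

For a set $P$ of at least two principals, define
$$\gamma(P)=\min_{S\subseteq P,\ |S|\ge2}\frac{\sum_{i\in S}\lambda_i}{|S|-1},\qquad g_i(P)=\begin{cases}(\gamma(P)-\lambda_i)_+&i\in P,\\0&i\notin P.\end{cases}$$

**Definition 3 (Staircase).** A *staircase at $z$* for prices $\lambda$ is a $k$-tuple of measures of the following form. Take sets $\{1,\dots,k\}=P_1\supset\dots\supset P_k$, each with one member fewer than the last. Take $k-1$ adjacent bounded intervals, called *steps*, possibly empty and numbered from the top, with the lowest starting at $z$. On step $t$, principal $i$ has density $g_i(P_t)$. The sole member of $P_k$ may also have an atom at $z$.

A *staircase profile* is a profile that is the sum of one staircase at each $z_l$, each ending at or before $z_{l+1}$.

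With two principals a staircase has one step, on which principal 1 has density $\lambda_2$ and principal 2 has density $\lambda_1$.

Finally, let $Q$ be the polytope of nonnegative arrays $(q_{il})$ such that $\sum_{l'\le l}q_{il'}\le F_i(z_l)$ for all $i,l$, with equality at $l=m$. The cell masses of any profile of reinforcements lie in $Q$.

### 3.4 Basic Algorithm Notes

> **Algorithm 1: Basic Algorithm.** Input: $q\in Q$ and positive prices $\lambda$.
>
> 1. For each $l$, build a staircase $R^l$ from the top down. Start with $P=\{1,\dots,k\}$ and remaining masses $r_i=q_{il}$. While $|P|\ge2$:
>    - Lay a step of length $d=\min\{r_i/g_i(P):g_i(P)>0\}$, with densities $g_i(P)$.
>    - Subtract $d\,g_i(P)$ from each $r_i$, and remove one minimizer from $P$.
>
>    Place the lower end at $z_l$, and put the last principal's remaining mass there as an atom.
> 2. Output the profile $G=\sum_lR^l$, its costs $s_i$, and the values
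> $$w_{il}=C(z_l)+\sum_{j\ne i}\sum_{l'<l}q_{jl'}+\max_{x\ge z_l}\big[R^l_{-i}(x)-\lambda_ix\big].$$

1. We have $\sum_{i\in P}(\gamma-\lambda_i)_+-\gamma=\max_{S\subseteq P}\big[(|S|-1)\gamma-\sum_{i\in S}\lambda_i\big]$. For positive prices, $\gamma(P)$ is therefore the unique positive solution of $\sum_{i\in P}(\gamma-\lambda_i)_+=\gamma$. It is the total density on the step, and it can be found by sorting the prices.
2. Since $g_i(P)<\gamma(P)$, at least two principals have positive density on each step. So $\gamma(P)$ is at least the second smallest price, which we denote $\lambda_{(2)}$. If $j\ne i$ has positive density, then $g_i(P)\le\gamma(P)-g_j(P)=\lambda_j$.
3. The value $\gamma(P)$ can only increase as $P$ shrinks.
4. Each $G_i$ is a reinforcement. However, the staircases may overlap, and the costs may exceed the budgets.

### 3.5 Iterative Algorithm

Put $\Lambda=n^2/B_{\min}$. For $0<\eta<\Lambda$, let $K_\eta=Q\times[\eta,\Lambda]^k$. The Basic Algorithm defines on $K_\eta$ the vector field
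$$\Phi(q,\lambda)=(w,\ s-B).$$

> **Algorithm 2: Iterative Algorithm.** Input: a rational instance and $\epsilon\in(0,1]$.
>
> 1. Set $\eta=\epsilon/(2\sum_iB_i)$.
> 2. Run the ellipsoid method in the affine hull of $K_\eta$. At a center outside $K_\eta$, cut with a violated constraint. At a center $y^t\in K_\eta$, run Algorithm 1, record its profile $G^t$, and keep the halfspace $\Phi(y^t)\cdot(y-y^t)\ge0$. Stop as specified in Section 4.4.
> 3. By linear programming, find convex weights $\pi_t$ such that
> $$\sum_t\pi_t\,\Phi(y^t)\cdot(y-y^t)\le\epsilon/2\quad\text{for all }y\in K_\eta. \tag{3}$$
> 4. Form $\bar G=\sum_t\pi_tG^t$, with costs $\bar s_i$. Whenever $\bar s_i>B_i$, replace $\bar G_i$ by $(1-\tau_i)\bar G_i+\tau_iF_i$, where $\tau_i=1-B_i/\bar s_i$. Output the result.

## 4 Analysis and Proof of Method

### 4.1 Analysis of the Basic Algorithm

**Proposition 1.** *Let the prices be positive.*

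*(a) For each vector of masses there is exactly one staircase $R$ at $z$ with those masses. It is continuous in the masses and prices, in total variation, and its length is locally bounded.*

*(b) Every point in the support of $R_i$ maximizes $R_{-i}(x)-\lambda_ix$ on $[z,\infty)$.*

*Proof.* (a) Algorithm 1 gives existence. For uniqueness, let $x$ be interior to step $t$, and let $P$ be the set of principals with mass below $x$. Then $P\subseteq P_t$, and $P$ contains every principal with positive density on the step. By Note 1, the densities at $x$ are $g_i(P)$. So, reading downward, the remaining masses determine the densities. The steps end exactly when at most one principal has mass left. This determines the staircase.

Its length is at most the total mass divided by the smallest price. Given convergent masses and prices, every subsequence thus has a further subsequence along which the sets $P_t$ are fixed and the lengths and the atom converge. The limit is a staircase for the limiting data. Uniqueness now gives continuity.

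(b) On step $t$, the slope of $R_{-i}(x)-\lambda_ix$ is $\gamma(P_t)-g_i(P_t)-\lambda_i$. This equals $\min(\gamma(P_t)-\lambda_i,0)$ if $i\in P_t$, and $\gamma(P_t)-\lambda_i$ otherwise. Above the staircase the slope is $-\lambda_i$.

Suppose $i$ has positive density on step $t$. Then the slope is zero on that step, nonpositive above it, and, by Note 3, nonnegative below it. The owner of the atom belongs to every $P_t$, so its slope is nonpositive throughout. ∎

In particular, $\Phi$ is continuous. The next inequality reduces the game to finite dimensions. It holds even when the staircases overlap.

**Proposition 2.** *Let Algorithm 1 return $G,s,w$ on input $(q,\lambda)$. For every profile $H$ of reinforcements, with cell masses $q'$,*
$$\sum_i\big[u_i(H_i,G_{-i})-u_i(G)\big]\le w\cdot(q'-q)+\sum_i\lambda_i\big[s_i(H_i)-s_i\big].$$

*Proof.* Let $x$ lie in cell $l$. Staircases after the $l$-th contribute nothing to $G_{-i}(x)$, and earlier ones contribute at most their masses. So $W_i(x)\le w_{il}$, and
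$$\sum_i\Big[u_i(H_i,G_{-i})-\lambda_i\int x\,dH_i\Big]\le w\cdot q'.$$

By Proposition 1(b), the maximum defining $w_{il}$ is attained throughout the support of $R^l_i$. Hence
$$w\cdot q=\sum_{i,l}q_{il}C(z_l)+\sum_{i<j}n_in_j-\sum_i\lambda_i\int x\,dG_i .$$
Indeed, pairs of rival mass in different staircases are counted once by the second term of $w$. Pairs in the same staircase are counted once by the third term, because a staircase has at most one atom.

By (1) and the monotonicity of $C$, it follows that $w\cdot q\le\sum_i[u_i(G)-\lambda_i\int x\,dG_i]$. Combining the two inequalities proves the claim. ∎

Next we locate the atoms. We state this for two profiles at once, as it is needed again for uniqueness.

**Proposition 3.** *Let $G$ be a staircase profile for positive prices $\lambda$. Let $G'$ be any profile, and let $\lambda'\ge0$. Suppose that, for each $i$, both $G_i$ and $G'_i$ maximize net utility against $(G,\lambda)$ and also against $(G',\lambda')$. If $G_i+G_i'$ has an atom at $x$, then $x$ is a base score. If moreover the complement has no entry at $x$, then*
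$$G_i(x-)=G'_i(x-)=F_i(x-).$$

*Proof.* Write $W'_j$ for the function $W_j$ of $(G',\lambda')$. Suppose that a step of $G$ contains a left neighborhood of $x$. Some $j\ne i$ has positive density there. But $W_j$ or $W'_j$ jumps upward at $x$, so $G_j$ violates (O1). Thus $G$ has no mass just below $x$.

By (O1), $G_{-i}$ has no atom at $x$. If the complement has an entry at $x$, we are done. Otherwise $W_i(y)>W_i(x)$ for all $y$ slightly below $x$, so (O1) forces $x$ to be the left end of its cell. If $x=z_1$, the three quantities are zero. If not, apply (O2) to $(G_i+G'_i)/2$. ∎

**Theorem 1.** *Every instance of the distribution game has an equilibrium $G$ that is a staircase profile for equilibrium prices $\lambda$, at most one of which is zero. Moreover:*

1. *The last staircase ends at some $e<T$.*
2. *All densities of the $G_i$ are at most $n^2/(4B_{\min})$.*
3. *If $G_i$ has an atom at a score $x$ at which the complement has no entry, then $G_i(x-)=F_i(x-)$.*

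*Proof.* Fix $\eta$. The map sending $y$ to the projection of $y+\Phi(y)$ on $K_\eta$ has a fixed point $(q,\lambda)$, by Brouwer's theorem. At this point
$$w\cdot(q'-q)\le0\quad\text{for all }q'\in Q. \tag{4}$$
Also $\lambda_i=\Lambda$ if $s_i>B_i$, and $\lambda_i=\eta$ if $s_i<B_i$. Let $G$ be the corresponding profile. Applying Proposition 2 and (4) with $H_j=G_j$ for all $j\ne i$ shows that $\lambda$ supports $G$.

*The staircases do not overlap.* Suppose $R^l$ ends at $x>z_{l+1}$. Let $i$ have positive density on its highest nonempty step. Then
$$w_{il}=C(z_l)+\sum_{j\ne i}\sum_{l'\le l}q_{jl'}-\lambda_ix<w_{i,l+1}.$$
Moving mass from $q_{il}$ to $q_{i,l+1}$ stays within $Q$, contradicting (4). So $G$ is a staircase profile. Proposition 3, with $G'=G$ and $\lambda'=\lambda$, gives item 3 for $G$.

*The budgets hold.* Comparing $G_i$ with $F_i$ gives
$$\lambda_is_i\le n_i(n-n_i)\le n^2/4. \tag{5}$$
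This rules out $s_i>B_i$, which would require $\lambda_i=\Lambda$.

*The scores are bounded.* Let the last staircase end at $e$. Comparing $G_i$ with putting all of $i$'s entries just above $e$ gives
$$n_i(n-n_i)-u_i(G)\le\lambda_in_ie .$$
The left side counts the comparisons that $i$ loses. The two principals $i,j$ with the smallest prices lose at least $n_in_j$ between them, so
$$\lambda_{(2)}\,e\ge \frac{n_in_j}{n_i+n_j}\ge \frac{n_{\min}}2. \tag{6}$$
If $e>L$, the total density on $(L,e)$ is at least $\lambda_{(2)}$, and therefore $\sum_iB_i\ge\lambda_{(2)}(e-L)^2/2$. With (6), this gives
$$\frac{4\sum_iB_i}{n_{\min}}\ge\frac{(e-L)^2}{e}>e-2L. \tag{7}$$
Thus $e<T$ and $\lambda_{(2)}\ge n_{\min}/(2T)$.

*The limit.* Let $\eta\to0$ along a sequence on which all the sets $P_t$ are fixed and all prices, lengths and atoms converge. The profiles converge in total variation, within $[0,T]$, to a feasible staircase profile. The limiting prices support it, and at most one of them is zero. If $s_i<B_i$ in the limit, then $\lambda_i=\eta$ eventually, so the limiting price is zero. The limit is therefore an equilibrium.

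The first inequality of (7) passes to the limit, giving item 1. Item 2 follows from Note 2 and (5), since $\lambda_iB_i=\lambda_is_i$ in the limit. An atom of the limit is eventually an atom along the sequence, so item 3 is inherited. ∎

A principal with price zero wins all its comparisons. We call it a *runaway*. With two principals and no complement there is no runaway, since its opponent could obtain positive utility by moving a little mass to $T$.

### 4.2 Uniqueness

**Theorem 2.** *Suppose the complement is empty.*

*(a) For $k=2$, the distribution game has exactly one equilibrium.*

*(b) For any $k$ and any base scores, the following holds for Lebesgue-almost every budget vector. Either the equilibrium of Theorem 1 has a runaway, or it is the only equilibrium.*

*Proof.* Let $(G,\lambda)$ be as in Theorem 1, with positive prices. Let $G'$ be any equilibrium, with prices $\lambda'$. The equilibrium inequalities are
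$$u_i(G'_i,G_{-i})\le u_i(G),\qquad u_i(G_i,G'_{-i})\le u_i(G').$$
By (2), they are all equalities. So Proposition 3 applies, and both $G_i$ and $G'_i$ cost $B_i$.

Away from the base scores and the closed steps of $G$, the function $W_i$ is locally strictly decreasing. By (O1), $G'_i$ has no mass there.

Consider the interior of a nonempty step, and a principal $j$ with positive density on it. By (O1), $W'_j$ is constant almost everywhere on the step, and hence everywhere, by right-continuity. So $G'_{-j}$ is affine there. There are two such principals $j$, so every $G'_i$ has a density on the step. Thus $G'_i$ consists of atoms at base scores and a density $g'_i$ on the steps of $G$.

Write $g_i$ for the density of $G_i$. At a point $x$ of a step, let $S=\{i:g_i(x)+g'_i(x)>0\}$, so that $|S|\ge2$. By (O1), almost every such $x$ is a local maximum of both $W_i$ and $W'_i$ for all $i\in S$. Differentiating gives
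$$\sum_{j\in S\setminus\{i\}}(g_j-g'_j)(x)=\lambda_i-\lambda'_i\qquad(i\in S). \tag{8}$$

For any $x$, let $x^+$ be the first atom of $G_i+G'_i$ strictly above $x$, or $\infty$ if there is none. By Proposition 3, $G_i$ and $G'_i$ have the same left limit at $x^+$. Therefore
$$G_i(x)-G'_i(x)=-\int_x^{x^+}(g_i-g'_i)\,dy. \tag{9}$$

(a) By (8), $g_1-g'_1$ equals the constant $\lambda_2-\lambda'_2$ on all steps. By (9), $G_1-G'_1$ never changes sign. Its integral is zero because the costs agree, so $G_1=G'_1$. Likewise $G_2=G_2'$.

(b) Suppose $\lambda=\lambda'$. Summing (8) over $S$ gives $\sum_{j\in S}(g_j-g_j')=0$, and then (8) gives $g=g'$. By (9), $G=G'$. It remains to show that equilibrium prices are unique for almost all budgets.

Let $(G,\lambda)$ and $(G',\lambda')$ now be any equilibria, with their prices, for budgets $B$ and $B'$. Then
$$u_i(G'_i,G_{-i})-u_i(G)\le\lambda_i(B'_i-B_i),$$
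and symmetrically. Adding these inequalities and using (2) gives $(\lambda-\lambda')\cdot(B-B')\le0$. So the set-valued map $B\mapsto-\lambda$ is monotone. A monotone set-valued map on $\mathbb R^k$ has at most one value outside a set of measure zero (Zarantonello 1973). ∎

### 4.3 Analysis of the Iterative Algorithm

**Theorem 3.** *For every rational instance, Algorithm 2 returns an $\epsilon$-equilibrium of the distribution game, in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Section 4.4 shows that weights satisfying (3) are found in polynomial time. Here we prove that the output is an $\epsilon$-equilibrium.

Let $H$ be a feasible profile with cell masses $q'$, and put
$$\Gamma(G)=\sum_i\big[u_i(H_i,G_{-i})-u_i(G)\big].$$
By (1), $\Gamma$ is affine in $G$. Proposition 2 and (3) give, for every $\lambda'\in[\eta,\Lambda]^k$,
$$\Gamma(\bar G)\le\sum_t\pi_t\big[w^t\cdot(q'-q^t)+\lambda^t\cdot(B-s^t)\big]\le\frac\epsilon2-\lambda'\cdot(\bar s-B).$$
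Take $\lambda'_i=\Lambda$ if $\bar s_i>B_i$, and $\lambda'_i=\eta$ otherwise. Then
$$\Gamma(\bar G)\le\epsilon-\Lambda\sum_i(\bar s_i-B_i)_+ .$$

Replacing $\bar G_i$ in step 4 makes it feasible and moves mass at most $\tau_in_i$. By (1), this changes $\Gamma$ by at most $\tau_in_i(n-n_i)\le\Lambda(\bar s_i-B_i)$. So the output is feasible, and satisfies $\Gamma\le\epsilon$ for every feasible $H$. Now let $H$ differ from the output for one principal only. ∎

### 4.4 Running Time

Algorithm 1 lays $m(k-1)$ steps. The lengths in each staircase solve a triangular linear system, so they have polynomial bit size.

On $K_\eta$ we have $|w_{il}|\le n+\Lambda L$ and $s_i\le n(L+n/\eta)$. This gives a bound $V\ge1$, of polynomial bit size, on $|\Phi(y)\cdot(y'-y'')|$ for $y,y',y''\in K_\eta$. Let $\delta=\epsilon/(2V)$ and $d=\dim K_\eta\le km$.

Stop when the ellipsoid has volume less than $\delta^d\operatorname{vol}K_\eta$. With the usual rounding, this takes polynomial time (Grötschel et al. 1988). If some $\Phi(y^t)$ is orthogonal to the affine hull, stop earlier, since that point alone satisfies (3).

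Fix $y\in K_\eta$. The set $(1-\delta)y+\delta K_\eta$ does not fit in the last ellipsoid. So one of its points, $y+\delta(y'-y)$, was cut off at some center $y^t\in K_\eta$. For this center,
$$\Phi(y^t)\cdot(y-y^t)\le-\delta\,\Phi(y^t)\cdot(y'-y)\le\epsilon/2 .$$
Hence $\max_y\min_t\Phi(y^t)\cdot(y-y^t)\le\epsilon/2$. This is a linear program of polynomial size, and its dual supplies the weights in (3).

### 4.5 Hard Budgets

We turn to the integral game. The first tool is systematic sampling (Madow 1949).

**Lemma 1.** *Let $H$ be a measure of integer mass $h$ on $[0,T]$ that stochastically dominates scores $r_1\le\dots\le r_h$. Let $U$ be uniform on $(0,1)$, and put $X_j=\min\{x:H(x)\ge j-1+U\}$. Then $X$ has mean distribution $H$, each $X_j\ge r_j$, and $\sum_jX_j$ ranges in an interval of length at most $T$.*

*Proof.* The first claim is the quantile transform. The second holds because $H(x)\le j-1$ for $x<r_j$. The third holds because the ranges of the $X_j$ lie in subintervals of $[0,T]$ with disjoint interiors. ∎

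This already yields a deterministic approximate solution for every instance.

**Proposition 4.** *Every instance of the integral game has a pure profile from which principal $i$ can improve its average rank by at most $k-2+n/n_i$ places.*

*Proof.* Take $G$ from Theorem 1, and give the $j$-th entry of $i$ the score $x_j=\inf\{x:G_i(x)>j-1\}$. In the notation of Lemma 1, $r_j\le x_j\le X_j$, so this allocation is within budget. Its counting function lies between $G_i$ and $G_i+1$.

Any deviation of $i$ therefore earns at most $u_i(G)+(k-1)n_i$. On the other hand, $x_{j+1}\ge X_j$ for $j<n_i$, and the rivals' scores have only been lowered. So $i$ earns at least $u_i(G)-(n-n_i)$. Divide the difference by $n_i$. ∎

For an exact equilibrium, the fluctuation of the sum in Lemma 1 must be cancelled. A part of the distribution with bounded density can do this, whatever its shape.

**Lemma 2.** *Let $\theta$ be a measure of integer mass $M\ge1$ on an interval of length $T$, with density at most $\rho$. Suppose $M^2\ge181\rho T$. Let $Z$ be a random variable with $\mathbb EZ=0$ and $|Z|\le T$. Then, jointly with $Z$, there is a random vector $(X_1,\dots,X_M)$ with mean distribution $\theta$ and*
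$$\sum_jX_j=\int x\,d\theta+Z .$$

*Proof.* Rescale and translate so that the interval $I$ has length 1 and $\theta$ has mean 0. The probability measure $\theta/M$ then has density at most $\kappa=\rho T/M$. We have $\kappa\ge1$ and $M\ge181\kappa$. Below, expectations of functions of $x$ refer to $\theta/M$. Put $\sigma=\mathbb E|x|$. Since $\Pr[|x|\le t]\le2\kappa t$, we have $\sigma\ge1/(4\kappa)$.

*Duality.* Consider the random vectors in $I^M$ whose sum has the law of $Z$. Their mean distributions form a convex, weakly compact set $\mathcal M$. It suffices to show $\theta\in\mathcal M$, since the vector can then be drawn conditionally on its sum being $Z$.

Suppose not. Then there are a continuous function $\psi$ and a number $\beta$ with
$$\int\psi\,d\theta<M\beta<\int\psi\,d\theta'\quad\text{for all }\theta'\in\mathcal M.$$
All these measures have the same mass and mean, so we may subtract an affine function from $\psi$ and adjust $\beta$. Subtract one that supports the convex envelope of $\psi$ at $0$. Now $\psi\ge0$ and $\beta>\mathbb E\psi\ge0$, and $\psi$ vanishes at points $a_0\le0\le a_1$.

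We show that every $z\in[-1,1]$ is a sum of $M$ points of $I$ with $\sum_j\psi(x_j)\le M\beta$. Choosing the lexicographically smallest such vector for each $z$ then gives a member of $\mathcal M$ that violates the separation.

*Fine adjustment.* Let $A=\{x\in I:\psi(x)\le3\beta,\ |x|\le3\sigma\}$. By Markov's inequality, this compact set has probability at least $1/3$. So its Lebesgue measure is at least $\alpha=1/(3\kappa)$. Let $d\in[\alpha,1]$ be its diameter, and put $A'=A-\min A$.

We use the theorem of Raikov (1939): for nonempty compact subsets $E,E'$ of a circle of total measure 1, the measure of $E+E'$ is at least $\min(1,|E|+|E'|)$. It implies that sums of $r=\lceil d/\alpha\rceil$ elements of $A'$ cover all residues modulo $d$. These sums lie in $[0,rd]$.

Since $0,d\in A'$, adding $r+\lceil2/d\rceil$ further elements produces every number in $[rd,rd+2]$. So the sums of $h$ elements of $A$ contain an interval $[t-1,t+1]$, where
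$$h=2r+\lceil2/d\rceil\le\frac{2d}\alpha+\frac2d+3\le\frac2\alpha+5\le11\kappa,\qquad|t|\le3\sigma h .$$

*Coarse adjustment.* Let $D=z-t$, and assume $D\ge0$; the other case is symmetric. We have $\mathbb E\max(x,0)=\sigma/2$ and $\mathbb E(1+\psi/\beta)\le2$. So some $v\in I$ satisfies
$$v\ge\frac\sigma4\Big(1+\frac{\psi(v)}\beta\Big).$$
Take $p=\lfloor D/v\rfloor$ copies of $v$. Their sum lies in $(D-1,D]$, and
$$p\Big(1+\frac{\psi(v)}\beta\Big)\le\frac{4D}\sigma\le\frac4\sigma+12h\le148\kappa .$$
In particular $p+h\le M$.

Next take $M-p-h$ points from $\{a_0,a_1\}$ with sum in $[0,1]$. This is possible because $a_0\le0\le a_1$ and $a_1-a_0\le1$. The amount still needed to reach $z$ lies in $[t-1,t+1]$, and $h$ points of $A$ supply it exactly.

The total value of $\psi$ is at most $(148\kappa+3h)\beta\le181\kappa\beta\le M\beta$. ∎

Let $c$ be the highest complement score, or $0$ if the complement is empty. Put
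$$B_i^*=B_i-\int_0^cF_i\,dx .$$
This is the budget that would remain after lifting every entry of $i$ to at least $c$. Without a complement, $B_i^*=B_i$.

**Theorem 4.** *Suppose $B_i^*\ge6Tn^{2/3}$ for every $i$, and let $G$ be the equilibrium of Theorem 1.*

*(a) The integral game has a mixed Nash equilibrium whose mean distributions are $G$.*

*(b) If $G$ has no runaway, the mean distributions of every Nash equilibrium of the integral game form an equilibrium of the distribution game.*

*Proof.* Put $b=6n^{2/3}$, so that $b>9$. We first prove the following claim.

*Claim. If $s_i(G_i)>B_i-T$, then $(G_i+H)/2$ is realizable for every feasible $H$ supported in $[0,T]$.*

We have $\int_c^T(F_i-G_i)\,dx>B_i^*-T\ge(b-1)T$. So there is $x_0\in[c,T)$ with
$$a:=F_i(x_0)-G_i(x_0)\ge b-1 .$$
Let $\Theta$ be the lowest $a$ units of the mass of $G_i$ above $x_0$. That is,
$$\Theta(x)=\min\{G_i(x),F_i(x_0)\}-G_i(x_0)\quad\text{for }x\ge x_0,$$
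and $\Theta(x)=0$ below $x_0$.

An atom of $\Theta$ at $x>x_0$ would give $G_i(x-)<F_i(x_0)\le F_i(x-)$, contrary to item 3 of Theorem 1. So $\Theta$ has a density, which by item 2 is at most $n^2/(4bT)$.

Let $M=\lfloor a/2\rfloor\ge(b-3)/2\ge b/3$, and let $\theta=(M/a)\Theta$. Its density is at most $\rho=n^2/(8bT)$, and
$$M^2\ge\frac{b^2}9=\frac{24n^2}b\ge181\rho T .$$

Reserve the $M$ highest entries of $i$ among those with base score at most $x_0$. The counting function of the other entries is $\min\{F_i(x),F_i(x_0)-M\}$ below $x_0$, and $F_i(x)-M$ from $x_0$ on.

Let $H^\circ=(G_i+H)/2-\theta$. This is a nonnegative measure, because $M/a\le1/2$. We check that it dominates the unreserved entries. For $x\ge x_0$ we have $G_i(x)-\Theta(x)\le F_i(x)-a$, and so
$$H^\circ=\frac Ma(G_i-\Theta)+\Big(\frac12-\frac Ma\Big)G_i+\frac12H\le F_i-M .$$
For $x<x_0$ we have both $H^\circ(x)\le F_i(x)$ and $H^\circ(x)\le H^\circ(x_0)\le F_i(x_0)-M$.

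Draw the unreserved scores from $H^\circ$ by Lemma 1, and let $Y$ be their sum. Draw the reserved scores from $\theta$ by Lemma 2, with $Z=\mathbb EY-Y$. The reserved scores are at least $x_0$, so no score is lowered. The total of all scores is constant. The cost therefore always equals its expectation, which is at most $B_i$. This proves the claim.

(a) If $s_i(G_i)\le B_i-T$, Lemma 1 realizes $G_i$ within budget. Otherwise use the claim with $H=G_i$. Every deviation in the integral game has a feasible mean distribution, so none is profitable.

(b) Let $G'$ be the mean distributions of an equilibrium of the integral game. Since $G_i$ is realizable, $u_i(G_i,G'_{-i})\le u_i(G')$. Since $G'_i$ is feasible, $u_i(G'_i,G_{-i})\le u_i(G)$. By (2), all these are equalities.

All prices are positive, so (O1) confines every $G'_i$ to $[0,e]$, where $e<T$. Against $G'$, it therefore suffices to consider feasible deviations $H$ supported in $[0,T]$. Also $s_i(G_i)=B_i$, so the claim applies and gives
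$$\tfrac12u_i(G_i,G'_{-i})+\tfrac12u_i(H,G'_{-i})\le u_i(G').$$
The first term equals $\frac12u_i(G')$. Hence $u_i(H,G'_{-i})\le u_i(G')$. ∎

**Corollary 1.** *Fix $L$, $\delta>0$ and $0<p\le p'$. Consider instances with empty complement in which $n_i\ge\delta n$ and $p\le B_i/n_i\le p'$ for all $i$. For all sufficiently large $n$, and all base scores in $[0,L]$, the integral game has an exact equilibrium. For $k=2$, all its equilibria have the same mean distributions, and for rational data its value can be computed to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* We have $T\le2L+4p'/\delta$ and $B_i\ge\delta pn$, so Theorem 4 applies for large $n$. For $k=2$, use Theorems 2 and 3. In a two-player constant-sum game, the payoff of an $\epsilon$-equilibrium is within $\epsilon$ of the value. ∎

Two examples show why the hypothesis of Theorem 4 takes its form.

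**Example 1 (The exponent $2/3$ is optimal).** Let $N$ be large, and let there be no complement. Principal 1 has $N$ entries at $0$. Principal 2 has $N$ entries at $1$ and $N$ at $6$. Principal 3 has $N$ entries at $6$. Put
$$h=\lfloor N^{2/3}\rfloor,\quad a=h+\tfrac12,\quad \ell=\frac1{2a},\quad \lambda_1=\frac N{1+\ell},\quad\lambda_2=\lambda_3=2a^2 .$$
Consider the following profile.

- Principal 1 has an atom $N-a$ at $0$ and density $\lambda_2$ on $(1,1+\ell)$.
- Principal 2 has an atom $\lambda_1$ at $1$ and density $\lambda_1$ on $(1,1+\ell)$.
- Principals 2 and 3 each have density $\lambda_2$ on $(6,6+N/\lambda_2)$.

Let the budgets be the costs of this profile. Then $B_1=h+\frac34$ and $B_2\ge B_3=N^2/(4a^2)$, and $T$ is bounded. So every budget is at least a fixed positive multiple of $Tn^{2/3}$.

The function $W_1$ is zero on $\{0\}\cup[1,1+\ell]$ and negative at all other scores. The function $W_2$ is nonincreasing on $[1,\infty)$, and $W_3$ on $[6,\infty)$. Each is constant on the intervals its principal uses. So the profile is an equilibrium.

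By (2), principal 1's strategy in any equilibrium is a best response to this profile. It is therefore supported on $\{0\}\cup[1,1+\ell]$ and costs $h+\frac34$. But an allocation within budget that uses only these scores lifts at most $h$ entries. It costs at most $h(1+\ell)<h+\frac12$. So no equilibrium of the distribution game is realizable.

**Example 2 (Equilibrium can fail to exist).** Give principal 1 entries at $200$ and $210$, and principal 2 entries at $200$ and $210.5$. Give each a budget of 1. Leaving budget unspent is weakly dominated. If they add $x$ and $y$ to their lower entries and the rest to their upper ones, then
$$2u_1=4+\operatorname{sign}(x-y)+\operatorname{sign}\big(y-x-\tfrac12\big).$$
Up to a constant, this is the game of Sion and Wolfe (1957), which has no value in mixed strategies. So the integral game has no equilibrium.

With a complement, this can happen in arbitrarily large games. For $N\ge10$, add $N$ entries of principal 1 at $0$ and $N$ entries of principal 2 at $100$. Add $N$ complement entries at each of $2$ and $102$. Raise both budgets to $2N+1$.

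Compare an allocation of principal 1 that leaves $j\ge1$ new entries below $2$ with the allocation that only lifts all new entries to $2$. The former loses $jN$ on those $j$ entries. It can bring at most $(2j+1)/98\le j/32$ new entries as far as $100$, each gaining at most $2N+2$. The two old entries together gain at most $4+(2N+1)/50$. The gains total less than $jN$, so the allocation is strictly dominated.

Once these allocations are removed, the same comparison forces principal 2 to lift all its new entries to at least $102$. Each principal has one unit left, useful only on its old entries. This is the Sion–Wolfe game again, so there is no equilibrium. Here $T$ is bounded and the budgets are linear in $n$. Thus $B_i^*$ cannot be replaced by $B_i$ in Theorem 4.

## 5 Discussion

### 5.1 Conclusion

A principal acting alone tends to gather its entries at a few target scores. A rival would overtake such a gathering at almost no cost, so competition spreads the entries over staircases instead. In the equilibrium we construct, an atom away from the complement's scores consists only of entries that were not reinforced.

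With budgets in expectation, an equilibrium of this form exists in every instance, and an $\epsilon$-equilibrium can be computed efficiently. Under the condition of Theorem 4, the staircase equilibrium is also an exact equilibrium with indivisible entries and hard budgets.

### 5.2 Remaining Questions

Lemma 2 is proved by separation, so it does not supply an efficient way to sample the exact strategies of Theorem 4. Its constant has not been optimized, and the theorem applies only to large markets. Example 1 uses three principals, and two principals may admit a smaller exponent.

Finally, our utilities are linear in rank. If top positions carry extra weight, identities (1) and (2) fail in general, and both the algorithm and the uniqueness proof would need a new argument.
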